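# Which Business Rules Make Dynamic Pricing Hard? A Dichotomy for Linear Past-Price Effects

Claude

*Autonomous unpublished manuscript*

We consider a retailer who prices one item on a discrete price ladder. Demand is an arbitrary time-dependent function of the current price plus a non-negative linear function of all past prices, and the ladder is part of the input. We classify every fixed business rule that forbids, or limits the occurrences of, finitely many patterns of price increases, decreases and unchanged prices. A finite test on a graph attached to the rule separates two cases. If the rule passes, optimal prices can be found with polynomially many minimum cuts, whatever the length of the memory. If it fails, the problem is NP-hard already for the linear reference price effect with any fixed rational smoothing factor in (0,1), and strongly NP-hard for general non-increasing lags. For example, a markdown policy with a deadline for each new markdown is tractable, whereas a markdown policy with a waiting period is NP-hard. We prove similar dichotomies for promotion patterns and for rules given by strongly connected automata. We also show that a limit on the number of price changes is NP-hard when the limit is part of the input.

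*Key words:* Dynamic Pricing, Business Rules, Reference Price Model, Minimum Cut, Complexity Dichotomy

## 1. Introduction

A retailer who plans prices for a season faces two complications. Consumers remember, so a low price today depresses demand for many weeks. In addition, the plan must respect business rules, such as a markdown policy or a minimum time between price changes.

Cohen, Gupta, Kalas and Perakis (2020) handle both complications with a layered graph whose size is exponential in the memory. They prove NP-hardness for long memory by encoding the Traveling Salesman Problem in the demand function. For demand that is linear in past prices, they propose an approximation: fit a reference price and round it to a grid. In their treatment, memory is the obstacle and rules are cheap. Some rules, such as the *no-touch* rule that separates price changes, even shrink the graph.

For exact optimization with linear past-price effects, these roles are reversed. Without rules the profit is supermodular, and one minimum cut maximizes it for any memory. Any intractability must therefore come from the rules. This leads us to ask, *which business rules can a retailer impose and still compute optimal prices efficiently?* We answer this question for a class of rules that includes markdown policies, no-touch rules and limits on price changes.

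### 1.1. Contributions

Our results concern one item with non-negative linear past-price effects. The ladder and the time-dependent effect of the current price are part of the input.

- *A complete classification of pattern rules.* Every fixed rule that limits finitely many patterns of price moves is either polynomially solvable or NP-hard (Theorem 1). The criterion depends on the patterns but not on the numerical limits.

- *Hardness under the reference price model.* The same boundary holds for arbitrary non-negative lags, for non-increasing lags, and for exponential smoothing with a fixed factor. In particular, the no-touch rule makes the unrounded reference price model NP-hard.

- *Extensions to other rules.* We show that a limit on price changes is NP-hard when it is part of the input. We also classify rules on promotion patterns and rules given by strongly connected automata.

### 1.2. Literature Review

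The model and the main examples of rules come from Cohen et al. (2020). Cohen et al. (2017) approximate promotion planning under limits and separating periods, with parametric guarantees. Chen, Hu and Hu (2017) give exact algorithms for reference price models with continuous prices, under conditions on the parameters. For peak-end demand, Cohen-Hillel, Panchamgam and Perakis (2023) prove that optimal high-low planning is strongly NP-hard in general and polynomial for one item. Supermodularity has been used to price substitutes by Ito and Fujimaki (2016), and Cohen, Kalas and Perakis (2021) solve an unconstrained two-price problem by linear programming. These papers treat particular rules or none. We are not aware of an earlier classification of rules, or of a hardness proof for the no-touch rule with a linear reference price effect.

On the technical side, the cut construction in Lemma 1 is standard (Picard and Ratliff 1975, Ishikawa 2003). The closest dichotomies are those for valued constraint satisfaction (Cohen, Cooper, Jeavons and Krokhin 2006, Kolmogorov and Živný 2013), including the order-based version of Bodirsky, Bonnet and Semanišinová (2024). There, a reduction may place constraints and weighted interactions on any variables it chooses. Here, the rule acts on every window of one sequence, and under the reference price model every interaction coefficient is fixed in advance. Lemma 4 overcomes this restriction by moving the required freedom into the prices. The minimal-obstruction argument in Lemma 2 is familiar from that literature (cf. Baker and Pixley 1975). Nägele, Sudakov and Zenklusen (2019) study submodular minimization under a different kind of side constraint, namely congruences.

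**Structure of the paper.** Section 2 defines the model. Section 3 states the dichotomy and gives the algorithm, and Section 4 proves hardness. Section 5 treats further rules, and Section 6 concludes.

## 2. Model and Assumptions

A *plan* assigns to each period $t=1,\dots,T$ a price $p_t$ from a ladder $\mathcal Q=\{q^0>\dots>q^Q\}$. Demand is
$$d_t=f_t(p_t)+\sum_{k=1}^{t-1}\beta_k\,p_{t-k},\qquad \beta_k\ge 0. \tag{1}$$
Prices before the first period are constants and are absorbed into $f_t$. With unit costs $c_t$, the retailer maximizes
$$\Pi(p)=\sum_t(p_t-c_t)d_t=\sum_t h_t(p_t)+\Psi(p),\qquad \Psi(p)=\sum_{s<t}\beta_{t-s}\,p_sp_t, \tag{2}$$
where $h_t(q)=(q-c_t)f_t(q)-q\sum_{j>t}c_j\beta_{j-t}$.

In the *reference price model*, $d_t=g_t(p_t)-\phi(p_t-r_t)$ and $r_t=(1-\theta)p_{t-1}+\theta r_{t-1}$, with $r_1$ given and $g_t$ arbitrary. This is exactly (1) with
$$\beta_k=\phi(1-\theta)\theta^{k-1}. \tag{3}$$

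### 2.1. Business Rules

The *move word* $\delta(p)\in\{-,0,+\}^{T-1}$ lists the signs of the differences $p_{t+1}-p_t$. A *rule* is a finite list of clauses $(F_i,L_i)$, where $F_i$ is a finite set of nonempty words, called *patterns*, and $L_i\ge0$ is an integer. A word is *legal* if, for each $i$, it contains at most $L_i$ occurrences of patterns from $F_i$ as contiguous subwords. A plan is legal if its move word is legal. We write $\Lambda=\sum_iL_i$. The following clauses are typical.

1. *Markdown.* Forbid $+$, that is, give it the limit zero.
2. *Limited price changes.* Use the clause $(\{+,-\},L)$.
3. *No-touch with $S\ge1$ separating periods.* Forbid $a0^jb$ for $a,b\in\{+,-\}$ and $0\le j<S$.
4. *Deadline for the next change.* Forbid $0^{k+1}$.

### 2.2. Assumptions

Unless stated otherwise, the rule is fixed. The input consists of the ladder, the costs, the lags and a table of the values $f_t(q)$, all rational. The task is to find a legal plan of maximum profit or report that none exists. All our hard instances have zero costs and positive, decreasing functions $f_t$.

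## 3. Graphical Representation of a Rule

### 3.1. Constructing the graph

Fix $\ell\ge2$ at least as large as the length of every pattern. A word is *clean* if it contains no pattern. The nodes of the *rule graph* are the clean words of length $\ell-1$. Each clean word of length $\ell$ is an arc from its prefix to its suffix. Thus the successive length-$\ell$ windows of a clean word form a walk.

A *component* is a strongly connected component with at least one arc. Its *period* $h$ is the greatest common divisor of its cycle lengths. Its nodes split into $h$ classes that every walk in the component visits cyclically. Two nodes of the same class are joined by walks of every sufficiently large length divisible by $h$. A *phase* is the set of arcs of a component that leave one class.

For $W\subseteq\{-,0,+\}^n$, let
$$P(W)=\{x=(x_0,\dots,x_n)\in\mathbb Q^{n+1}:\ \delta(x)\in W\}.$$
A *comparison* is an inequality of the form $x_s\le x_t$ or $x_s<x_t$.

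**Definition 1.** A set $W$ is *comparative* if $P(W)$ is the solution set of a possibly empty system of comparisons. A rule is *comparative* if all its phases are.

This is a finite test, because it depends only on the weak orderings of $\ell+1$ prices.

### 3.2. Complexity Results

**Theorem 1.** *Fix a rule.*

*(a) If the rule is comparative, the problem can be solved exactly, for all non-negative lags, by $O(T^\kappa)$ minimum cuts in networks with $O(T|\mathcal Q|)$ nodes. Here $\kappa$ depends only on the rule.*

*(b) If it is not comparative, the problem is NP-hard under the reference price model, for every fixed rational $\theta\in(0,1)$ and $\phi>0$.*

*(c) If it is not comparative, the problem is strongly NP-hard when the lags are part of the input and satisfy $\beta_1\ge\dots\ge\beta_T\ge0$.*

For components of period one, the test reduces to a short list. This case includes any component that allows the price to stay constant indefinitely.

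**Proposition 1.** *The arc set of a component of period one is comparative if and only if it is one of the following:*

*(i) all words of length $\ell$;*

*(ii) the single word $0^\ell$;*

*(iii) for some $a\in\{+,-\}$ and $0\le k\le\ell$, all words of length $\ell$ over $\{0,a\}$ with no run of more than $k$ zeros.*

*Proof.* Sets (i) and (ii) are clearly comparative. For $a=-$, set (iii) is defined by $x_s\ge x_t$ for $s<t$ and $x_s>x_t$ for $t-s>k$. The case $a=+$ is symmetric.

Conversely, a word that occurs in an arc of the component occurs at every possible offset in some such arc, since walks can be prolonged in both directions. If both $+$ and $-$ occur, then one large price change can violate any comparison between distinct positions. A comparative arc set must then be (i). If neither occurs, we have (ii). If only one occurs, let $k$ be the longest run of zeros in an arc. The valid comparisons are then exactly those listed for (iii). □

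Table 1 gives examples. For each fixed rule in it, the graph has one component, of period one. The last row is proved in Section 5.

| Business rule | Complexity |
|---|---|
| None, or markdown | Polynomial |
| Markdown with a deadline | Polynomial |
| At most $L$ changes, $L$ fixed | Polynomial |
| At most $L$ increases, $L$ fixed | Polynomial |
| No-touch, any fixed $S\ge1$ | NP-hard |
| Markdown with no-touch | NP-hard |
| Deadline alone | NP-hard |
| No increases in two consecutive periods | NP-hard |
| At most $L$ changes, $L$ in the input | NP-hard |

**Table 1.** Complexity of common rules under demand (1). Hardness holds in the senses of both (b) and (c).

### 3.3. Exact Algorithm

**Lemma 1.** *Given a system of comparisons between prices, one minimum cut on $O(T|\mathcal Q|)$ nodes finds a best plan satisfying it or shows that none exists.*

*Proof.* Let $y_{t,k}=\mathbf 1[p_t\ge q^k]$, so that $0=y_{t,-1}\le y_{t,0}\le\dots\le y_{t,Q}=1$. Then $h_t(p_t)$ is affine in $y$, and
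$$p_t=q^Q+\sum_{k=0}^{Q-1}(q^k-q^{k+1})\,y_{t,k}.$$
Hence every quadratic term $byy'$ of (2) has $b\ge0$. The comparison $p_s\le p_t$ says that $y_{s,k}\le y_{t,k}$ for all $k$. The comparison $p_s<p_t$ says that $y_{s,k}\le y_{t,k-1}$ for all $k\ge0$.

Put the variables equal to one on the source side of a cut. Since $-byy'=by(1-y')-by$, each quadratic term of $-\Pi$ gives an arc of capacity $b$ and a linear term. Linear terms give arcs from the source or to the sink, up to a constant. Each constraint $y\le y'$ gives an arc of infinite capacity. □

*Proof of Theorem 1(a).* A single word is a comparative set. If $T\le\ell$, we apply Lemma 1 to each legal word, so assume $T>\ell$.

Call a word of length $\ell$ *ordinary* if it is an arc of a component, and *exceptional* otherwise. A legal word has at most $\ell\Lambda$ windows that are not clean. Each run of clean windows is a walk, which uses any arc outside the components at most once. A legal word therefore has at most $\kappa=\ell\Lambda+(\ell\Lambda+1)3^\ell$ exceptional windows.

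The *outline* of a plan records the phase of each ordinary window and the exact value of each exceptional window. Within a run of ordinary windows, the first phase determines the others. We can thus list $O(T^\kappa)$ candidates that include the outlines of all legal plans.

Because the rule is comparative, the plans with a given outline are defined by comparisons. Moreover, every occurrence of a pattern lies in an exceptional window, so plans with the same outline are all legal or all illegal. We apply Lemma 1 to each candidate and return the best legal result. □

## 4. Hardness Results

We first extract from a non-comparative rule a choice between two short price paths, neither of which lies above the other. We then stretch these paths so that their difference has two free parameters. Copies of this choice interact through the consumers' memory and encode Partition or Max-Cut.

### 4.1. Forks

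Fix $W\subseteq\{-,0,+\}^n$. A partial plan $y\in\mathbb Q^I$, with $I\subseteq\{0,\dots,n\}$, *extends* if some member of $P(W)$ agrees with it on $I$.

**Observation 1.** *Whether $y$ extends depends only on $I$ and on the signs of the differences between consecutive entries of $y$.*

Indeed, suppose $x$ extends $y$, and $y'$ has the same signs. Between consecutive positions of $I$, apply to $x$ an increasing affine map that carries the two values of $y$ to those of $y'$. Translate the two remaining tails. The result extends $y'$ and has the same move word as $x$.

A *fork* of $W$ consists of $u,v\in P(W)$ and positions $s<t$ with two properties:

- $(u_s-v_s)(u_t-v_t)<0$.
- The partial plan $y$ given by $y_s=v_s$, $y_t=u_t$, and $y_r=u_r$ wherever $u_r=v_r$, does not extend.

The fork is *anchored* if $u_0=v_0$ and $u_n=v_n$.

**Lemma 2.** *Every nonempty set $W$ that is not comparative has a fork.*

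*Proof.* Choose $x\notin P(W)$ satisfying every comparison valid on $P(W)$. Let $I$ be a minimal set such that $x|_I$ does not extend. By translation invariance, $|I|\ge2$. For each $r\in I$, some $x^r\in P(W)$ agrees with $x$ on $I\setminus\{r\}$, and necessarily $x^r_r\ne x_r$.

We can choose $s<t$ in $I$, together with $x^s$ and $x^t$, so that $x^s_s-x_s$ and $x^t_t-x_t$ have the same sign. For $|I|\ge3$, this is the pigeonhole principle. For $I=\{s,t\}$, let $\Sigma$ be the set of signs of $p_t-p_s$ over $p\in P(W)$. By Observation 1, $\Sigma$ omits the sign of $x_t-x_s$. Every nonempty set of signs other than $\{-,+\}$ is defined by comparisons, which $x$ would satisfy. Hence $\Sigma=\{-,+\}$ and $x_s=x_t$, and both differences can be chosen positive.

Now take $u=x^s$ and $v=x^t$. Their difference has opposite signs at $s$ and $t$. The associated partial plan contains $x|_I$, so it does not extend. □

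The next lemma makes copies of a fork independent, even when the rule tolerates some occurrences of its patterns.

**Lemma 3.** *If a rule is not comparative, there are words $\alpha,\omega$, a nonempty word $w$, and a set $W\subseteq\{-,0,+\}^n$ with an anchored fork, such that for all $M\ge1$ and all words $\xi_i$ of length $n$,*
$$\alpha\,w\,\xi_1\,w\,\xi_2\cdots\xi_M\,w\,\omega\ \text{ is legal}\iff \xi_1,\dots,\xi_M\in W. \tag{4}$$

*Proof.* Let $E$ be a non-comparative phase of a component $C$, and let $(u,v,s,t)$ be a fork of $E$. Let $w$ be a node in the class that $E$ leaves. Since $E\ne\{0^\ell\}$, some closed walk $\gamma$ at $w$ appends a letter $a\ne0$.

For each $e\in\{\delta(u),\delta(v)\}$, form a closed walk at $w$ as follows. Traverse $\gamma$, go to the tail of $e$ in $m_1\ge\ell$ steps, traverse $e$, return to $w$ in $m_2$ steps, and traverse $\gamma$ another $\ell$ times. Both arcs belong to $E$, so the same $m_1,m_2$ can serve both. The walk spells a clean word $w\,\xi'e\,\xi''w$, in which both $\xi'$ and $\xi''$ contain $a$ and have lengths independent of $e$. Put
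$$n=|\xi'e\,\xi''|,\qquad W=\{\xi\in\{-,0,+\}^n:\ w\xi w\text{ is clean}\}.$$

Prolong $u$ and $v$ to plans with their respective move words $\xi'e\,\xi''$. By enlarging a step of sign $a$ before the window in one of the plans, we make their first prices equal. We make their last prices equal in the same way.

For any $\xi\in W$, the word $w\xi w$ spells a closed walk at $w$. This walk lies in $C$, so its window at the location of $e$ belongs to $E$. An extension of the partial plan of the prolonged pair would therefore restrict to an extension for the original fork. Thus the prolonged pair is an anchored fork of $W$.

Finally, among legal words containing $w$, choose $\alpha w\omega$ with the largest number of pattern occurrences, summed over the clauses. This maximum exists because $w$ is legal and the number is at most $\Lambda$. The word $w$ is clean, and patterns have length at most $|w|+1$. Hence each occurrence in the word of (4) lies in exactly one of $\alpha w$, $w\omega$ and the words $w\xi_iw$. If all $\xi_i\in W$, each clause has the same count as in $\alpha w\omega$, and the word is legal. Otherwise the total exceeds the maximum, and the word is illegal. □

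### 4.2. Switches

A *mixture* of $u$ and $v$ is a vector $x$ with $x_r\in\{u_r,v_r\}$ for all $r$. A *switch* of $W$ consists of positions $s,t$ and a family of pairs $u,v\in P(W)$, affine in rational parameters $\lambda,\mu\ge0$, such that:

- **(S1)** $u_0=v_0$, $u_n=v_n$, $u_s\ne v_s$ and $u_t\ne v_t$.
- **(S2)** The only mixtures $x\in P(W)$ with $x_s=v_s$ or $x_t=u_t$ are $u$ and $v$.
- **(S3)** Up to one fixed sign, $u-v=z^0+\lambda\mathbf 1_A-\mu\mathbf 1_B$. Here $z^0$ is fixed, $A$ and $B$ are fixed nonempty intervals of positions, and the midpoint of $A$ precedes that of $B$.

For example, the no-touch rule with $S=1$ has the switch
$$u=(0,\ 1+\lambda,\ 1+\lambda,\ \lambda-\mu,\ \lambda-\mu),\qquad v=(0,\ 0,\ 1+\lambda,\ 1+\lambda,\ \lambda-\mu),$$
with $s=1$ and $t=3$. The high price may be charged early or late, but not for only one period.

**Lemma 4.** *Every set $W$ with an anchored fork has a switch.*

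*Proof.* Take an anchored fork in which $u$ and $v$ disagree in as few positions as possible, and put $z=u-v$. After negating all prices and exchanging $+$ with $-$ if necessary, we have $z_s>0>z_t$. Let $K$ be the domain of the fork's partial plan $y$. It contains $0$ and $n$, and its consecutive elements bound *segments*. We write $\Delta u,\Delta v,\Delta y$ for increments over a segment.

To *enlarge* a rise or a fall by $\lambda$ means to increase its size by $\lambda$ and shift all later prices accordingly. This preserves the move word. Enlarging a rise of $u$ or a fall of $v$ adds $\lambda$ to $z$ from that step onward. Enlarging a fall of $u$ or a rise of $v$ subtracts $\lambda$. We make four enlargements, which respectively:

1. add $\lambda$ in the segment ending at $s$;
2. subtract $\lambda$ in the segment starting at $s$;
3. subtract $\mu$ in the segment ending at $t$;
4. add $\mu$ in the segment starting at $t$.

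The new difference is then $z+\lambda\mathbf 1_A-\mu\mathbf 1_B$, for intervals with $A\cap K=\{s\}$ and $B\cap K=\{t\}$. Each endpoint of $A$ precedes the corresponding endpoint of $B$, which gives (S3). All positions of agreement are preserved, and (S1) holds. We now show that the four steps can be chosen to preserve the sign of every $\Delta y$.

*Case 1. A segment other than $[s,t]$.* Here $z$ vanishes at the end other than $s$ or $t$. Where we must add, we therefore have $\Delta u>\Delta v$. If $\Delta u>0$, enlarge a rise of $u$. Otherwise $\Delta v<0$, and we enlarge a fall of $v$. Where we must subtract, do the same with $u$ and $v$ exchanged. The signs of both $\Delta u$ and $\Delta v$ are preserved. So is the sign of $\Delta y$, which equals $\Delta v$ next to $s$ and $\Delta u$ next to $t$.

*Case 2. The segment $[s,t]$, when $s$ and $t$ are consecutive in $K$.* Here $\Delta y=\Delta u+z_s=\Delta v+z_t$, so $\Delta u<\Delta y<\Delta v$. Recall that the first enlargement increases $z_s$ by $\lambda$.

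- If $\Delta y>0$, use a rise of $v$ for both subtractions. Then $\Delta y$ increases by $\lambda$.
- If $\Delta y<0$, use a fall of $u$ for both. Then $\Delta y$ decreases by $\mu$.
- If $\Delta y=0$, use a fall of $u$ for $\lambda$ and a rise of $v$ for $\mu$. Then $\Delta y$ remains zero.

The increments over all other segments are unchanged. By Observation 1, the new partial plan on $K$ does not extend. For all $\lambda,\mu\ge0$, the new pair is thus an anchored fork, and it again has the minimum number of disagreements.

It remains to prove (S2) for such a minimum fork. Let $x\in P(W)$ be a mixture with $x_t=u_t$. Since $y$ does not extend, $x_s=u_s$. Then $(x,v,s,t)$ is an anchored fork, because its partial plan contains $y$. Minimality forces $x=u$. In the same way, $x_s=v_s$ forces $x=v$. □

### 4.3. Constructing the pricing instance

Fix a non-comparative rule, together with the words and the switch from Lemmas 3 and 4. Take $M$ copies of the switch, called *blocks*, each with its own parameters. Arrange them in the order of (4), realizing $\alpha$, $w$ and $\omega$ by price changes of size zero or one. By (S1), each block can be translated to fit. Add a constant so that all prices are at least one. Consecutive blocks start $H=n+|w|>n$ periods apart, and $T=O(M)$.

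Declare $N$ of the blocks *active*. Let $\tau_i$ be the first period of the $i$th active block, and let $z^i=u-v$ be its difference vector.

**Lemma 5.** *For any non-negative lags, one can compute in polynomial time a ladder, positive decreasing functions $f_t$ and a number $\Pi_0$ such that, with zero costs, the optimal profit is*
$$\Pi_0+\max_{\sigma\in\{\pm1\}^N}\sum_{i<j}J_{ij}\sigma_i\sigma_j,\qquad J_{ij}=\frac14\sum_{a,b=0}^n z^i_a\,z^j_b\,\beta_{\tau_j+b-\tau_i-a}. \tag{5}$$

*Proof.* In each period of an active block, *designate* the prices of both $u$ and $v$. In an inactive block, designate only the price of $u$. Outside the blocks, designate the single price laid out above. The ladder is the set of all designated prices.

Give a penalty of $N+1$ to any price not designated for its period. In each active block, give a penalty of one to the price $u_s$ at position $s$, and a penalty of one to $v_t$ at position $t$. By (4), (S1) and (S2), every legal plan has total penalty at least $N$. Equality holds exactly for the $2^N$ legal plans $p^\sigma$ that use designated prices and follow $u$ (when $\sigma_i=1$) or $v$ (when $\sigma_i=-1$) in the $i$th active block.

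On that block, $p^\sigma$ is a fixed vector plus $\sigma_iz^i/2$. Expanding gives
$$\Psi(p^\sigma)=\text{const}+\sum_i b_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j$$
with computable coefficients. Cancel the linear terms by a *correction* at position $s$ of each active block, equal to $-b_i$ for the price $u_s$ and $+b_i$ for $v_s$. All other corrections are zero. Define
$$q\,f_t(q)=Z-\Gamma\cdot\text{penalty}_t(q)+\text{correction}_t(q),$$
where $\Gamma=1+\Psi(q^0,\dots,q^0)+2\sum_i|b_i|$. Since $0\le\Psi\le\Psi(q^0,\dots,q^0)$, every optimal plan has minimum penalty. This proves (5).

Finally, let $G$ bound $|qf_t(q)-Z|$, and let $\eta$ be the smallest gap in the ladder. Any $Z>2Gq^0/\eta$ makes each $f_t$ positive and decreasing. □

### 4.4. Reference Price Model

*Proof of Theorem 1(b).* We reduce from Partition (Garey and Johnson 1979): given positive integers $\nu_1,\dots,\nu_N$, decide whether $\sum_i\nu_i\sigma_i=0$ for some signs $\sigma_i$. Use $N$ blocks, all active. The common sign in (S3) does not affect (5), so we take it to be positive.

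For a vector $z$, write $z(X)=\sum_az_aX^a$. Write $A(X)$ and $B(X)$ for the polynomials of $\mathbf 1_A$ and $\mathbf 1_B$. With the lags (3), the interaction factors as
$$J_{ij}=c\,\big[\theta^{-\tau_i}z^i(1/\theta)\big]\big[\theta^{\tau_j}z^j(\theta)\big],\qquad c=\frac{\phi(1-\theta)}{4\theta}>0.$$
We choose the parameters of block $i$ so that
$$\theta^{\tau_i}z^i(\theta)=\rho\nu_i,\qquad \theta^{-\tau_i}z^i(1/\theta)=-\rho\nu_i, \tag{6}$$
where $\rho=\theta^{-T}\big(1+|z^0(\theta)|+|z^0(1/\theta)|\big)$.

To see that this is possible, set
$$U_i=\rho\nu_i\theta^{-\tau_i}-z^0(\theta)>0,\qquad V_i=\rho\nu_i\theta^{\tau_i}+z^0(1/\theta)>0.$$
Since $A$ is an interval, $A(\theta)=\theta^{\min A+\max A}A(1/\theta)$, and likewise for $B$. The midpoint condition in (S3) therefore gives
$$D=A(\theta)B(1/\theta)-B(\theta)A(1/\theta)>0.$$
Substitution shows that (6) is solved by
$$\lambda_i=\frac{U_iB(1/\theta)+V_iB(\theta)}{D},\qquad \mu_i=\frac{U_iA(1/\theta)+V_iA(\theta)}{D}.$$
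These are positive rationals of polynomial bit length.

Now $J_{ij}=-c\rho^2\nu_i\nu_j$. By Lemma 5, the optimal profit is
$$\Pi_0+\frac{c\rho^2}{2}\Big[\sum_i\nu_i^2-\min_\sigma\Big(\sum_i\nu_i\sigma_i\Big)^2\Big],$$
which decides Partition. □

### 4.5. Non-Increasing Lags

*Proof of Theorem 1(c).* We reduce from unweighted Max-Cut (Garey and Johnson 1979) on the vertices $1,\dots,N$. By (S3), we can fix $\lambda,\mu\ge0$ so that $z=u-v$ has $\sum_az_a=0$. By (S1), $z\ne0$. Use these parameters in every block.

We place the active blocks on a Sidon set, a standard way to give each pair its own distance. Let $m_i=i+Ni^2$, take $M=m_N$ blocks, and activate the blocks numbered $m_1,\dots,m_N$. For $i<j$, the difference $m_j-m_i=(j-i)(1+N(i+j))$ determines $j-i$ by reduction modulo $N$, and then determines $i+j$. These differences are thus distinct. Put
$$\mathcal E=\{H(m_j-m_i):\ i<j,\ ij\text{ is an edge}\},\qquad \beta_k=T+1-k-\mathbf 1[k\in\mathcal E].$$
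The lags $\beta_1,\dots,\beta_T$ are non-negative and non-increasing.

Because $\sum_az_a=0$, the affine part of $\beta$ contributes nothing to $J_{ij}$. Because $|b-a|<H$, the lag $H(m_j-m_i)+b-a$ belongs to $\mathcal E$ exactly when $a=b$ and $ij$ is an edge. Hence $J_{ij}=-\frac14\sum_az_a^2$ for edges, and $J_{ij}=0$ otherwise. Maximizing (5) is therefore Max-Cut.

The prices, lags and revenues $qf_t(q)$ can all be taken polynomially bounded in $N$, with a common denominator that depends only on the rule. The hardness is therefore strong. □

## 5. Additional Business Rules

In this section, *hard* means that the conclusions of both Theorem 1(b) and Theorem 1(c) hold.

### 5.1. A limit that is part of the input

**Proposition 2.** *The problem with at most $L$ price changes is hard when $L$ is part of the input.*

*Proof.* Let $W$ consist of the words of length four with exactly two nonzero letters. Take $s=1$, $t=3$ and
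$$u=(-1-\lambda,\ -1-\lambda,\ 0,\ 0,\ -1-\mu),\qquad v=(-1-\lambda,\ 1,\ 1,\ -1-\mu,\ -1-\mu).$$
In every mixture $x$, the middle price differs from both end prices. There is thus at least one change in each half, and $x\in P(W)$ exactly when there is only one in each. In that case, $x_1=1$ forces $x=v$, and $x_3=0$ forces $x=u$. Also $v-u=(0,2+\lambda,1,-1-\mu,0)$, so this is a switch.

Take $w=0$, empty words $\alpha$ and $\omega$, and $L=2M$. Then (4) holds whenever the $\xi_i$ are move words of mixtures. This is the only case of (4) used in Lemma 5, so both reductions apply. □

### 5.2. Rules on promotions

The *promotion word* of a plan has the letter $1$ in period $t$ if $p_t=q^0$, and the letter $0$ otherwise. Define clauses, the rule graph and phases for these words as before. Call a set of binary words *comparative* if it is defined by constraints of the forms $x_s\le x_t$, $x_s=0$ and $x_s=1$.

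**Theorem 2.** *A fixed promotion rule is polynomially solvable if all its phases are comparative, and is hard otherwise.*

*Proof.* The letters are the variables $y_{t,0}$ of Lemma 1, and the three kinds of constraints give arcs of infinite capacity. The proof of Theorem 1(a) then applies.

For hardness, define forks directly on binary words. In the proof of Lemma 2, we have $|I|\ge2$ because $x$ satisfies all valid constraints $x_s=0$ and $x_s=1$. If $|I|=2$, the two entries of $x|_I$ are equal, since excluding an unequal pair is a comparison. In all cases, $I$ contains $s<t$ with $x_s=x_t$, and then $x^s,x^t$ form a fork.

The proof of Lemma 3, with the anchoring step omitted, gives a set $W$ that has a fork and satisfies (4). A fork of $W$ with the fewest disagreements satisfies (S2), by the last paragraph of the proof of Lemma 4.

Price the letter $1$ at $q^0$ and the letter $0$ at $q^0-1$, with two exceptions in each block. Use $q^0-1-\lambda$ for the letter $0$ at position $s$, and $q^0-1-\mu$ at position $t$. Choose $q^0$ so that all prices are at least one. Then (S3) holds with $A=\{s\}$ and $B=\{t\}$. The blocks need no translation, so Lemma 5 and both reductions apply without anchoring. □

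For example, requiring $S\ge1$ regular periods between promotions is hard. Its single phase contains the all-one word and every word with exactly one zero. It therefore satisfies no nontrivial constraint of the three kinds, yet it omits some words.

### 5.3. Rules with unbounded patterns

Some rules cannot be expressed by finitely many patterns. An example is a high-low policy in which increases and decreases must alternate, however long the price rests between them.

A *recurrent rule* is a finite strongly connected graph with at least one arc, whose arcs are labeled by moves. Its legal words are the labels of walks. By Lind and Marcus (1995, Section 3.3), such a graph can be replaced by a strongly connected one with the same legal words and a *synchronizing* word. This is a nonempty legal word $w$ such that all walks labeled $w$ end at the same node $o$. In this graph, let $W_{i,m}$ be the set of labels of walks of length $m$ that start in cyclic class $i$.

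**Theorem 3.** *A fixed recurrent rule is polynomially solvable if every $W_{i,m}$ is comparative, and is hard otherwise.*

*Proof.* For $s<t$, the comparison $p_s\le p_t$ is valid on $P(W_{i,T-1})$ exactly when no word has a decrease between these positions. It is valid strictly exactly when, in addition, no word has only zeros there. The opposite comparisons are symmetric. All of these conditions can be tested by reachability in a layered copy of the graph. In the comparative case, one application of Lemma 1 for each class solves the problem.

Otherwise, Lemma 2 gives a fork of some $W_{i,m}$, and some arc has a nonzero label. Let $o'$ be the first node of a walk labeled $w$. As in Lemma 3, prolong walks for the two words of the fork to walks from $o$ to $o'$. Use prefixes of a common length and suffixes of a common length, each passing through that arc. Let $n$ be the total length, and let $W$ be the set of words $\xi$ of length $n$ with $w\xi w$ legal.

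Every $\xi\in W$ labels a walk from $o$, so its subword at the location of the fork lies in $W_{i,m}$. After equalizing the end prices as in Lemma 3, we obtain an anchored fork of $W$. Since $w$ is synchronizing, (4) holds with empty $\alpha$ and $\omega$. Lemmas 4 and 5 and both reductions now apply. □

The alternating rule is hard. Its two-node graph has period one, and its words of length two allow both directions at each step but omit $++$.

## 6. Conclusion

With non-negative linear past-price effects, the complexity of exact single-item pricing is decided by the business rule. Among the fixed rules classified here, those that reduce to price comparisons, apart from boundedly many exceptional dates, are tractable for any memory. All the others are NP-hard even when the memory is a single reference price. For such rules, approximations like the rounding scheme of Cohen et al. (2020) cannot be replaced by an exact polynomial-time algorithm unless P = NP.

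Our reduction for the reference price model uses large numbers, a ladder that grows with the horizon, and general functions $f_t$. It does not settle that model when the ladder is fixed or demand is stationary. The classification of arbitrary finite automata, which can also impose congruences on the number of price changes, is left open as well.
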